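# Inertial hybrid projection methods with two independent starting points: convergence and cluster sets

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the inertial hybrid projection method for a sum of three monotone operators when its two starting points are chosen independently, so that the first half-space may cut off solutions. For step sizes bounded away from zero, we prove that the iterates still converge weakly to a solution if some solution lies strictly inside that half-space. The convergence need not be strong. Under an error bound it is strong, and it is linear whenever the limit is not the nearest solution. For the same step sizes and unrestricted starting points, we determine all possible cluster sets of bounded orbits. In $\mathbb R^d$, apart from single points, they are the connected boundaries of connected open subsets of spheres centered at the anchor, and these occur exactly when $d\ge3$. In a separable infinite-dimensional Hilbert space, the weak cluster sets are exactly the nonempty, weakly compact, weakly connected sets.

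**Keywords:** Hybrid projection methods, Monotone operators, Warm start, Weak convergence, Cluster sets.

**AMS Classification:** 47J25, 47H05, 65K15, 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space. We are concerned with the problem

$$\text{find } z\in H \text{ such that } 0\in(A+B+C)z, \tag{1.1}$$

where $A$ is maximal monotone, $B$ is monotone and Lipschitz continuous, and $C$ is cocoercive. Its solution set is denoted by $\Omega$. The case $B=0$ includes $\ell_1$-regularized least squares. If $B=C=0$ and $A$ is the normal cone $N_D$ of a closed convex set $D$, then (1.1) simply asks for a point of $D$.

Briceño-Arias and Davis [7] gave a weakly convergent splitting method for (1.1). A standard way to obtain strong convergence is the hybrid step of Haugazeau [12], developed by Solodov and Svaiter [19], Bauschke and Combettes [2] and Nakajo and Takahashi [16]. Given a half-space $C_n\supset\Omega$ and an anchor $x_0$, it sets

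$$Q_n=\{z\in H:\langle x_n-z,x_n-x_0\rangle\le0\},\qquad x_{n+1}=P_{C_n\cap Q_n}(x_0). \tag{1.2}$$

See [8] for a survey, [1, 9] for inertial versions, and [14, 15] for recent stochastic and inexact versions. To our knowledge, all convergence proofs for (1.2) rely on the inclusion $\Omega\subset Q_n$, which is established by induction.

Yuying, Plubtieng and Inchan [21] combined (1.2) with an inertial form of the splitting step for (1.1). Their algorithm starts from two arbitrary points $x_0,x_1$. Their induction starts from $Q_1=H$, which holds only if $x_1=x_0$. For other choices $Q_1$ may exclude some or all of the solutions. It is then discarded after one step, so it does not act as a permanent constraint either. This raises the following question.

*What does the hybrid method do when $x_1$ really is arbitrary?*

The same question arises when the method is warm-started, or when a single iterate is computed incorrectly. For step sizes bounded away from zero we obtain these answers.

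1. If $\langle x_1-\hat u,x_1-x_0\rangle<0$ for some $\hat u\in\Omega$, then the iterates converge weakly to a solution (Theorem 3.5). Under an error bound, they converge either strongly to $P_\Omega(x_0)$ or linearly to another solution (Theorem 3.6). Without an error bound, strong convergence can fail (Theorem 3.8).
2. In $\mathbb R^d$, a set with more than one point is the cluster set of a bounded orbit for some problem (1.1) if and only if $d\ge3$ and the set is the connected boundary of a connected open subset of a sphere centered at $x_0$ (Theorem 4.3).
3. In a separable infinite-dimensional space, the weak cluster sets of bounded orbits are exactly the nonempty, weakly compact, weakly connected sets (Theorem 4.4).

The main tool for convergence is a replacement for the inclusion $\Omega\subset Q_n$: after rescaling, the affine functions defining $Q_n$ decrease pointwise on $\Omega$. This allows an argument in the spirit of Opial [17].

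Our examples place an orbit along a spherical curve, an idea used by Genel and Lindenstrauss [10] and Hundal [13]. The Gaussian curve and the choice of radii as products of cosines are adapted from Bauschke and Tung [5], who study iterates of firmly nonexpansive maps. Continua of cluster points were found by Bauschke and Noll [4] for alternating projections onto nonconvex sets, whereas ours come from the projection onto a single convex set. The form of Theorem 4.3 is reminiscent of the descriptions of limit sets of flows by Vinograd [20] and by Hájek and Vivi [11].

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\omega_w(x_n)$ for the set of weak sequential cluster points of $\{x_n\}$. For a nonempty closed convex set $E$, the symbols $P_E$, $N_E$ and $d(\cdot,E)$ denote its projection, normal cone and distance function. The resolvent of $A$ is $J_r^A=(I+rA)^{-1}$. In particular, $J_r^{N_E}=P_E$ for every $r>0$. An operator $C$ is $c$-cocoercive if $\langle x-y,Cx-Cy\rangle\ge c\|Cx-Cy\|^2$ for all $x,y$.

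**Lemma 2.1.** [3] *Let $E\subset H$ be closed and convex, and let $z\in E$.*

(i) *$z=P_E(x)$ if and only if $x-z\in N_E(z)$. In this case $\|y-z\|^2\le\|y-x\|^2-\|z-x\|^2$ for all $y\in E$.*

(ii) *If $E=E_1\cap E_2$, where each $E_i$ is a closed half-space or $H$, then $N_E(z)=N_{E_1}(z)+N_{E_2}(z)$.*

**Lemma 2.2.** [3] *Every monotone operator has a maximal monotone extension. The sum of a maximal monotone operator and a monotone Lipschitz operator defined on $H$ is maximal monotone. If $T$ is maximal monotone, $g_n\in Ty_n$, $g_n\to0$ and $y_n\rightharpoonup y$, then $0\in Ty$.*

The next fact is usually attributed to Ostrowski.

**Lemma 2.3.** *If the distances between consecutive terms of a sequence in a compact metric space tend to zero, then its cluster set is nonempty, compact and connected.*

Indeed, if the cluster set split into two compact parts, the sequence would cross the gap between them infinitely often and would have a cluster point in the gap.

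**Lemma 2.4.** (cf. [5]) *The smooth curve $G:\mathbb R\to L^2(\mathbb R)$ given by $G(t)(s)=(2/\pi)^{1/4}e^{-(s-t)^2}$ satisfies*

$$\langle G(t),G(t')\rangle=e^{-(t-t')^2/2}.$$

*Consequently $\|G\|=\|G'\|=1$, $\|G''\|=\sqrt3$, $\|G(t)-G(t')\|\ge\frac12\min\{|t-t'|,1\}$, and $G(t)\rightharpoonup0$ as $t\to\infty$.*

## 3 Hybrid Projection Methods with Two Starting Points

The following conditions are assumed throughout.

(A1) $A:H\to2^H$ is maximal monotone.

(A2) $B:H\to H$ is monotone and $L$-Lipschitz continuous, with $L>0$.

(A3) $C:H\to H$ is $c$-cocoercive, with $c>0$.

(A4) $\Omega=(A+B+C)^{-1}(0)\ne\emptyset$.

**Algorithm 3.1: Inertial hybrid projection algorithm (IHP Algorithm)** [21]

**Initialization:** Take $x_0,x_1\in H$, $\alpha_n\in[0,1)$ and $0<r_n<\min\{c,\frac1{2L}\}$.

**Iterative step:** For $n\ge1$, set

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=J^A_{r_n}(w_n-r_nBw_n-r_nCw_n),\\
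z_n=y_n-r_n(By_n-Bw_n),\\
C_n=\{z\in H:\|z_n-z\|^2\le\|w_n-z\|^2-\sigma_n\|w_n-y_n\|^2\},\\
Q_n=\{z\in H:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{cases} \tag{3.1}$$

where $\sigma_n=1-\frac{r_n}{2c}-L^2r_n^2\in(\frac14,1)$.

If $C_n\cap Q_n\neq\emptyset$ for every $n$, we call $\{x_n\}$ an *orbit*. Where stated, we also assume

(R) $\inf_n r_n>0$.

This setting differs from [21] in two respects. First, the inertial term is printed there with $x_n+x_{n-1}$, although the proof treats it as a difference. Second, [21] requires $r_n\to0$. The passage to the limit in [21, Lemma 3.2] needs $\|w_n-y_n\|/r_n\to0$, and we secure this by (R). The constructions of Section 4 depend on neither point, since they use $\alpha_n=0$ and allow any step sizes in the stated range.

The algorithm commutes with translations, so **in all proofs we take $x_0=0$**. We put

$$p=P_\Omega(x_0),\qquad s_n=\|x_{n+1}-x_n\|,\qquad \delta_n(u)=\langle x_n-u,x_n-x_0\rangle .$$

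Thus $\delta_n$ is affine and $Q_n=\{\delta_n\le0\}$. With $x_0=0$ we have

$$\|u\|^2=\|x_n\|^2+\|u-x_n\|^2-2\delta_n(u). \tag{3.2}$$

By Lemma 2.1, a point $x_{n+1}\in C_n\cap Q_n$ is the projection of $0$ onto this set if and only if there are $\mu_n$ and $v_n$ with

$$x_{n+1}=\mu_nx_n-v_n,\qquad \mu_n\ge0,\qquad \mu_n\delta_n(x_{n+1})=0,\qquad v_n\in N_{C_n}(x_{n+1}). \tag{3.3}$$

Finally, when $B=C=0$ and $\alpha_n=0$, expanding the squares gives

$$C_n=\{z:\langle x_n-y_n,z-x_n\rangle\le-\theta_n\|x_n-y_n\|^2\},\qquad \theta_n=\tfrac{1+\sigma_n}2\in(\tfrac12,1). \tag{3.4}$$

**Lemma 3.1.** ([21, Lemma 3.1]; see also [7]) *Whatever the point $w_n$ is, $\Omega\subset C_n$.*

**Lemma 3.2.** *Suppose that $x_{n+1}$ is defined, and let $\mu_n$ be as in (3.3). Then*

(i) *$\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+s_n^2$;*

(ii) *$\|w_n-y_n\|\le2(s_{n-1}+s_n)$;*

(iii) *$\delta_{n+1}(u)\le\mu_n\delta_n(u)$ for all $u\in\Omega$.*

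*Moreover, if $u\in\Omega\cap Q_m$ for some $m$, then all later iterates are defined, and $u\in Q_n$ and $\|x_n-x_0\|\le\|u-x_0\|$ for all $n\ge m$.*

**Proof.** Part (i) follows from (3.2) with $u=x_{n+1}\in Q_n$. Since $x_{n+1}\in C_n$, we have $\sigma_n\|w_n-y_n\|^2\le\|w_n-x_{n+1}\|^2$, which gives (ii). For $u\in\Omega\subset C_n$, (3.3) yields

$$\delta_{n+1}(u)=\langle\mu_nx_n-v_n,x_{n+1}-u\rangle=\mu_n\delta_n(u)-\langle v_n,x_{n+1}-u\rangle\le\mu_n\delta_n(u). \tag{3.5}$$

The last assertion follows by induction from Lemma 3.1, (iii) and (3.2). $\square$

**Lemma 3.3.** *Let $\{x_n\}$ be a bounded orbit and let $\rho=\lim_n\|x_n-x_0\|$. Then $\sum_n s_n^2<\infty$. If (R) holds, then $\omega_w(x_n)\subset\Omega$ and $\rho\ge\|p-x_0\|$, with equality if and only if $x_n\to p$.*

**Proof.** The existence of $\rho$ and the summability follow from Lemma 3.2(i). By the definition of $y_n$,

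$$g_n:=\frac{w_n-y_n}{r_n}+(B+C)y_n-(B+C)w_n\in(A+B+C)y_n .$$

By (R) and Lemma 3.2(ii), there is a constant $\kappa_0$ with

$$\|x_n-y_n\|+\|g_n\|\le\kappa_0(s_{n-1}+s_n). \tag{3.6}$$

Hence $\omega_w(x_n)\subset\Omega$ by Lemma 2.2. Every weak cluster point has norm at most $\rho$, so $\rho\ge\|p\|$. If equality holds, then $p$ is the only weak cluster point and $\|x_n\|\to\|p\|$, so $x_n\to p$. The converse is clear. $\square$

We first record how far the classical argument reaches. The ball below is familiar as a region containing the correctly started iterates; see, for example, [6].

**Proposition 3.4.** *Assume (R). If $x_1$ lies in the closed ball with diameter $[x_0,p]$, then $x_n\to p$. Conversely, let $x_0,x_1,p$ be any points with $x_1$ outside this ball, and let $\alpha_1=0$. Then there is a problem (1.1) with $\Omega=\{p\}$ for which $C_1\cap Q_1=\emptyset$.*

**Proof.** The point $x_1$ lies in the ball exactly when $\delta_1(p)\le0$. In that case $\rho\le\|p\|$ by Lemma 3.2, and Lemma 3.3 applies.

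Suppose that $\delta_1(p)>0$. For small $\varepsilon>0$, the vectors $h=(1-\varepsilon)x_1-p$ and $k=\varepsilon x_1/r_1$ satisfy $\langle h,k\rangle>0$. The linear operator

$$Tz=z-\frac{\langle z,h\rangle}{\|h\|^2}h+\frac{\langle z,k\rangle}{\langle h,k\rangle}k$$

is positive definite and maps $h$ to $k$. Take $Az=T(z-p)$ and $B=C=0$. Then $y_1=(1-\varepsilon)x_1$, and (3.4) shows that $\delta_1>0$ on $C_1$. $\square$

The next theorem allows $Q_1$ to exclude $p$. Its hypothesis is

(S) there is $\hat u\in\Omega$ such that $\langle x_1-\hat u,x_1-x_0\rangle<0$.

**Theorem 3.5.** *Assume (R) and (S). Then the IHP Algorithm generates a bounded orbit, which converges weakly to a point $\bar x\in\Omega$. Moreover,*

$$\|\bar x-p\|^2\le d(x_0,\Omega\cap Q_1)^2-d(x_0,\Omega)^2. \tag{3.7}$$

**Proof.** By Lemma 3.2, the orbit exists and $\rho\le d(0,\Omega\cap Q_1)$. If $\rho=\|p\|$, then $x_n\to p$ and we are done. Assume that $\rho>\|p\|$.

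By the last assertion of Lemma 3.2, $\delta_n(p)>0$ for every $n$. Also

$$\delta_n(p)\ge\|x_n\|(\|x_n\|-\|p\|)\to\rho(\rho-\|p\|)>0,$$

so $\inf_n\delta_n(p)>0$. Lemma 3.2(iii) now shows that every $\mu_n$ is positive. Put $M_1=1$ and $M_{n+1}=\mu_nM_n$. Then

$$\{\delta_n(u)/M_n\}\ \text{ is nonincreasing for every }u\in\Omega. \tag{3.8}$$

Applying (3.8) to $p$ and to $\hat u$, we obtain

$$\frac{\delta_n(p)}{\delta_1(p)}\le M_n\le\frac{|\delta_n(\hat u)|}{|\delta_1(\hat u)|}.$$

Hence $0<\inf_nM_n\le\sup_nM_n<\infty$. It follows that $\ell(u)=\lim_n\delta_n(u)/M_n$ exists and is finite for every $u\in\Omega$.

Let $a,b\in\omega_w(x_n)\subset\Omega$. Choose subsequences converging weakly to $a$ and to $b$ along which $M_n$ tends to $m_a$ and to $m_b$, respectively. Then

$$\rho^2-\langle a,u\rangle=m_a\ell(u),\qquad \rho^2-\langle b,u\rangle=m_b\ell(u)\qquad(u\in\Omega).$$

Put $X=\rho^2-\|a\|^2\ge0$ and $Y=\rho^2-\|b\|^2\ge0$. Taking $u=a$ and $u=b$ gives

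$$XY=m_am_b\,\ell(a)\ell(b)=(\rho^2-\langle a,b\rangle)^2=\Big(\frac{X+Y+\|a-b\|^2}2\Big)^2 .$$

Since $\sqrt{XY}\le(X+Y)/2$, this forces $a=b$. Thus $x_n\rightharpoonup\bar x$ for some $\bar x\in\Omega$. Finally, Lemma 2.1(i) gives $\|\bar x-p\|^2\le\|\bar x\|^2-\|p\|^2\le\rho^2-\|p\|^2$, which proves (3.7). $\square$

For strong convergence we use the usual error bound:

(E) there are $\tau,\varepsilon>0$ such that $d(y,\Omega)\le\tau\|g\|$ whenever $g\in(A+B+C)y$ and $\|g\|\le\varepsilon$.

**Theorem 3.6.** *Assume (R) and (S), and let $\bar x$ be the weak limit of the orbit. If $\{x_n\}$ does not converge strongly to $p$, then there is $\kappa>0$ such that*

$$\|x_n-\bar x\|\le2\kappa\,d(x_n,\Omega)\qquad(n\ge1). \tag{3.9}$$

*If, in addition, (E) holds, then $\|x_n-\bar x\|=O(q^n)$ for some $q\in(0,1)$.*

**Proof.** We are in the case $\rho>\|p\|$ of the preceding proof. Since $\delta_n(\hat u)\le M_n\delta_1(\hat u)$, there is $\eta>0$ with

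$$\delta_n(p)\ge\eta,\qquad\delta_n(\hat u)\le-\eta\qquad(n\ge1).$$

Let $p_n=P_\Omega(x_n)$ and $d_n=\|x_n-p_n\|$, so that $|\delta_n(p_n)|\le\rho d_n$. Let $R$ bound the lengths of all the segments $[p_n,p]$ and $[p_n,\hat u]$. On one of these two segments, the affine function $\delta_n$ has a zero $u_n$ with $\|u_n-p_n\|\le R\rho d_n/\eta$. Therefore

$$u_n\in\Omega,\qquad\delta_n(u_n)=0,\qquad\|u_n-x_n\|\le\kappa d_n,\qquad\text{where }\kappa=1+R\rho/\eta .$$

For $m\ge n$ we have $u_n\in Q_m$. Using (3.2) at the indices $m$ and $n$, we get

$$\|u_n-x_m\|^2+\|x_m\|^2\le\|u_n\|^2=\|u_n-x_n\|^2+\|x_n\|^2 .$$

Put $\Delta_n=\rho^2-\|x_n\|^2$ and let $m\to\infty$. By weak lower semicontinuity of the norm,

$$\|u_n-\bar x\|^2+\Delta_n\le\kappa^2d_n^2. \tag{3.10}$$

The triangle inequality now gives (3.9).

If (E) holds, then (3.6) and Lemma 3.2(i) provide a constant $\kappa_1$ such that, for large $n$,

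$$d_n^2\le\kappa_1(s_{n-1}^2+s_n^2)\le\kappa_1(\Delta_{n-1}-\Delta_{n+1}).$$

Together with (3.10), this gives $\Delta_{n+1}\le\Delta_n\le\kappa^2\kappa_1(\Delta_{n-1}-\Delta_{n+1})$. Hence

$$\Delta_{n+1}\le\frac{\kappa^2\kappa_1}{1+\kappa^2\kappa_1}\Delta_{n-1}.$$

So $\Delta_n$ decays geometrically, and therefore so do $d_n$ and $\|x_n-\bar x\|$. $\square$

**Remark 3.7.** The same proofs apply from any index $m$ at which $\delta_m(\hat u)<0$ for some $\hat u\in\Omega$. Consequently, if $B$ has a Lipschitz constant smaller than $L$ (for instance if $B=0$), then (R) and $\Omega\cap Q_1\ne\emptyset$ already imply weak convergence. Indeed, Lemma 3.1 with the smaller constant gives $\Omega\subset\operatorname{int}C_n$. Unless the orbit is constant, there is an $n$ with $x_{n+1}\ne x_n$. Then $v_n\ne0$, and the inequality in (3.5) is strict.

The hybrid step is designed to force strong convergence. Nevertheless, weak convergence is the most that (R) and (S) guarantee.

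**Theorem 3.8.** *Let $H$ be separable and infinite-dimensional, $B=C=0$, $\alpha_n=0$ and $r_n\equiv r$. There are a maximal monotone operator $A$ and starting points satisfying (S) whose orbit has no strongly convergent subsequence.*

**Proof.** Identify $H$ with $\mathbb R\times\mathbb R\times L^2(\mathbb R)$, and let $\theta$ be the constant value of $\theta_n$. We construct a sequence with increments orthogonal to its terms, and then fit $A$ to it.

*Step 1.* For $t\ge6$, put $\xi(t)=(10t^{-1/2},G(\log t))$. Let $6\le t<t'$, $a=t^{-1/2}$ and $b=t'^{-1/2}$, and set

$$E=50(a^3-b^3)(a-b)\ge\tfrac{75}2(a^2-b^2)^2 .$$

The first coordinate contributes exactly $E$ to $-\langle\xi'(t)-\xi'(t'),\xi(t)-\xi(t')\rangle$. The second contributes a nonnegative amount, because $\|G(\log(t+s))-G(\log(t'+s))\|$ decreases with $s$.

The first coordinate of $\xi'(t)-\xi'(t')$ has square $25(a^3-b^3)^2\le\frac3{2t}E\le E/4$. By Lemma 2.4, the second has norm at most

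$$\Big(\frac1t-\frac1{t'}\Big)+\frac{\sqrt3}{t'}\log\frac{t'}t\le3(a^2-b^2),$$

so its square is also at most $E/4$. Thus

$$-\langle\xi'(t)-\xi'(t'),\xi(t)-\xi(t')\rangle\ge2\|\xi'(t)-\xi'(t')\|^2 .$$

Put $\zeta_n=\xi(n)-\xi(n+1)$. Integrate this inequality along $(t,t')=(n+s,m+s)$, $0\le s\le1$, and use Jensen's inequality. The result is

$$\|\xi(n)-\xi(m)\|^2-\|\xi(n+1)-\xi(m+1)\|^2\ge4\|\zeta_n-\zeta_m\|^2 .$$

Expanding the second square, we obtain in particular

$$\langle\xi(n)-\xi(m),\zeta_n-\zeta_m\rangle\ge2\|\zeta_n-\zeta_m\|^2\qquad(n,m\ge6). \tag{3.11}$$

*Step 2.* The numbers

$$b_n=\langle\zeta_n,\xi(n)\rangle=\frac{100}n\Big(1-\sqrt{\tfrac n{n+1}}\Big)+1-e^{-\frac12\log^2(1+1/n)}$$

are positive and decreasing, and $n^2b_n\to101/2$. Choose $N\ge6$ such that $b_n\le\frac12$ and $b_{n+1}\ge\frac34b_n$ for $n\ge N$. Define

$$\tau_N=1,\qquad\beta_n=b_n/\tau_n,\qquad\tau_{n+1}=\tau_n+\beta_n .$$

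Then $\tau_n$ increases to a finite limit $\tau_\infty$, and $\beta_n/2\le\beta_{n+1}\le\beta_n$. Summation gives $0\le\beta_n-\beta_m\le\frac12(\tau_m-\tau_n)$ for $m>n$. Hence, by (3.11), the vectors $X_n=(\tau_n,\xi(n))$ and $D_n=X_n-X_{n+1}=(-\beta_n,\zeta_n)$ satisfy

$$\langle D_n,X_n\rangle=0,\qquad\langle X_n-X_m,D_n-D_m\rangle\ge2\|D_n-D_m\|^2. \tag{3.12}$$

Moreover, $X_n\rightharpoonup\bar x=(\tau_\infty,0,0)$, while $\|X_n-\bar x\|\ge1$.

*Step 3.* Put $V_n=D_n/\theta$ and $Y_n=X_n-V_n$. Since $\theta\ge\frac12$, (3.12) gives $\langle Y_n-Y_m,V_n-V_m\rangle\ge0$. As $m\to\infty$ we have $V_m\to0$, so $\langle Y_n-\bar x,V_n\rangle\ge0$.

Let $\hat u=(T,0,0)$ with $T>\max\{\tau_\infty,\|X_N\|^2\}$. The first coordinate of $V_n$ is negative, so also $\langle Y_n-\hat u,V_n\rangle\ge0$. Therefore

$$\{(Y_n,V_n/r):n\ge N\}\cup\{(\hat u,0)\}$$

is the graph of a monotone operator. Let $A$ be a maximal monotone extension of it. Then $\hat u\in\Omega$ and $J_r^AX_n=Y_n$.

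Suppose that the current iterate is $X_n$. By (3.4) and (3.12), the point $X_{n+1}=X_n-\theta V_n$ lies on the boundaries of both half-spaces and has the form (3.3). So the starting points $x_0=0$, $x_1=X_N$ generate the orbit $x_n=X_{N+n-1}$. Condition (S) holds because $\delta_1(\hat u)=\|X_N\|^2-T<0$. $\square$

## 4 Cluster Sets of Bounded Orbits

In this section we drop (S). The first lemma shows that an orbit can follow any infinitely long embedded $C^1$ curve on a sphere.

**Lemma 4.1.** *Let $\gamma:[0,\infty)\to H$ be a $C^1$ curve with $\|\gamma\|=\|\gamma'\|=1$ which is a homeomorphism onto its image. Let $\eta\in(0,1]$, and let $\{r_n\}$ be any step sizes allowed in Algorithm 3.1. Then there are a bounded closed convex set $D$, numbers $\rho_n\uparrow1$ with $\rho_1\ge0.99$, and numbers $t_n\uparrow\infty$ with $t_{n+1}-t_n\to0$, such that*

$$x_n=\rho_n\gamma(t_n)\qquad(n\ge1)$$

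*is an orbit for $x_0=0$, $A=N_D$, $B=C=0$ and $\alpha_n=0$. Moreover, $d(x_1,D)\le\eta$.*

**Proof.** Put $\varepsilon=1/100$.

*Step 1: the mesh.* For each $T\ge0$ there is $b(T)\in(0,\eta]$ such that

$$\|\gamma(t)-\gamma(t')\|\ge0.9\min\{|t-t'|,b(T)\}\qquad(0\le t\le T,\ t'\ge0). \tag{4.1}$$

For small $|t-t'|$ this follows from the uniform continuity of $\gamma'$ on $[0,T+1]$. For the remaining pairs the left side is bounded away from zero, since $[0,T]$ is compact and $\gamma^{-1}$ is continuous. Taking the largest admissible $b(T)$ makes $b$ nonincreasing.

The function

$$h(t)=\varepsilon\inf_{s\ge0}\{b(t+s)^2e^{-t-s}+s\}$$

is positive, nonincreasing and $\varepsilon$-Lipschitz, and $h(t)\le\varepsilon b(t)^2e^{-t}$. Put $t_1=0$, $h_n=h(t_n)$, $t_{n+1}=t_n+h_n$ and $b_n=b(t_n)$. Then $t_n\to\infty$, $h_n\to0$, and

$$0.99h_n\le h_{n+1}\le h_n\le\varepsilon b_n,\qquad\sum_{k\ge n}h_k^2\le\varepsilon b_n^2\sum_{k\ge1}h_ke^{-t_k}\le2\varepsilon b_n^2. \tag{4.2}$$

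*Step 2: the points $x_n$.* Let $e_n=\gamma(t_n)$, and let $\varphi_n$ be the angle between $e_n$ and $e_{n+1}$. Then $0.9h_n\le\varphi_n\le h_n$. Put $\rho_n=\prod_{k\ge n}\cos\varphi_k$ and $x_n=\rho_ne_n$. We have

$$0\le\rho_{n+1}-\rho_n\le h_n^2/2,\qquad 1-\rho_n\le\varepsilon b_n^2 .$$

Since $\langle e_n,x_{n+1}\rangle=\rho_n$, we can write $x_{n+1}=x_n+s_nf_n$, where $f_n$ is a unit vector orthogonal to $e_n$ and $s_n=\rho_{n+1}\sin\varphi_n\ge h_n/2$.

We claim that

$$\langle e_n,x_m-x_n\rangle\le-h_n^2/4\qquad(m\ne n,\ n+1). \tag{4.3}$$

Let $\tau=|t_m-t_n|$. By (4.1),

$$\langle e_n,x_m-x_n\rangle=\rho_m-\rho_n-\tfrac{\rho_m}2\|e_m-e_n\|^2\le\rho_m-\rho_n-0.4\min\{\tau,b_n\}^2 .$$

There are three cases.

- If $m<n$, then $\rho_m\le\rho_n$ and $\tau\ge h_n$, so the right side is at most $-0.4h_n^2$.
- If $m\ge n+2$ and $\tau\ge b_n$, it is at most $(\varepsilon-0.4)b_n^2$.
- If $m\ge n+2$ and $\tau<b_n$, it is at most $\tau(0.5h_n-0.4\tau)$, where $\tau\ge1.99h_n$.

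In each case (4.3) follows.

*Step 3: the set $D$.* With $\theta_n$ from (3.4), define

$$\lambda_n=\varepsilon h_n^3,\qquad a_n=\frac{\theta_n\lambda_n}{s_n},\qquad \nu_n=\sqrt{1-a_n^2}\,e_n-a_nf_n,\qquad y_n=x_n-\lambda_n\nu_n .$$

Then $0<a_n\le2\varepsilon h_n^2$, $\|\nu_n\|=1$ and $\|\nu_n-e_n\|\le4\varepsilon h_n^2$. Also

$$\langle\nu_n,x_{n+1}-x_n\rangle=-\theta_n\lambda_n. \tag{4.4}$$

We show that for every $m\ne n$ the quantity

$$\langle\nu_n,y_m-y_n\rangle=\langle\nu_n,x_m-x_n\rangle+\lambda_n-\lambda_m\langle\nu_n,\nu_m\rangle \tag{4.5}$$

is negative.

- If $m=n+1$, then $\langle\nu_n,\nu_m\rangle\ge0.9$ and $\lambda_m\ge0.97\lambda_n$. By (4.4), the quantity is at most $(1-\theta_n-0.87)\lambda_n<0$.
- If $m\ne n+1$ and $\langle\nu_n,\nu_m\rangle\ge0$, then by (4.3) it is at most $(-\frac14+8\varepsilon+\varepsilon)h_n^2<0$.
- If $\langle\nu_n,\nu_m\rangle<0$, we use $\|y_k-\nu_k\|\le3\varepsilon$, which holds for all $k$. The left side of (4.5) is then at most $-1+6\varepsilon<0$.

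Let $D$ be the closed convex hull of $\{y_m:m\ge1\}$. We have proved that $\nu_n\in N_D(y_n)$. Hence $y_n=P_D(x_n)=J^{N_D}_{r_n}x_n$, and $d(x_1,D)=\lambda_1\le\eta$.

*Step 4: the hybrid step.* By (3.4), $C_n=\{z:\langle\nu_n,z-x_n\rangle\le-\theta_n\lambda_n\}$. The point $x_{n+1}$ lies on the boundary of $C_n$ by (4.4), and on the boundary of $Q_n$ because $f_n\perp e_n$. Finally,

$$x_{n+1}=\Big(\rho_n+\frac{s_n\sqrt{1-a_n^2}}{a_n}\Big)e_n-\frac{s_n}{a_n}\nu_n,$$

which has the form (3.3). Thus $x_{n+1}=P_{C_n\cap Q_n}(0)$. $\square$

From now on, open sets and boundaries in a sphere refer to its relative topology. The cluster set of a curve is taken as $t\to\infty$.

**Lemma 4.2.** *Let $S$ be the unit sphere of $\mathbb R^d$, $d\ge3$. Let $U\subset S$ be open and connected, and suppose that $K=\partial U$ is connected and has more than one point. Then $K$ is the cluster set of a curve as in Lemma 4.1.*

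**Proof.** It suffices to find an injective $C^1$ curve $[0,\infty)\to U$ with nonvanishing derivative and cluster set $K$. Such a curve eventually leaves every compact subset of $U$, so it is a homeomorphism onto its image. It has infinite length because it has at least two cluster points, and we parametrize it by arc length.

The set $F=S\setminus U$ is connected. Indeed, if $F$ is a disjoint union of closed sets $F_1\supset K$ and $F_2$, then $F_2=S\setminus(\overline U\cup F_1)$ is both open and closed in $S$, and hence is empty.

Suppose that $d=3$. Then $U$ is simply connected and its complement has more than one point. The Riemann mapping theorem gives a diffeomorphism $\psi$ of the open unit disc onto $U$. Consider the spiral $t\mapsto\psi(R(t)e^{it})$, where $R$ is smooth, $R(0)=\frac12$, $R'>0$ and $R(t)\to1$. Its cluster points lie in $K$. For each $j\ge2$, the map $\psi$ is uniformly continuous on the annulus $1-\frac1j\le|z|\le1-\frac1{j+1}$. We may therefore let $R$ increase so slowly that, for every $j$, the spiral passes within $1/j$ of every point of the image of this annulus. Every point of $K$ is then a cluster point.

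Suppose that $d\ge4$, and use geodesic distance on $S$. The open $1/j$-neighborhood $W_j$ of $F$ is connected, and $U\cup W_j=S$. Since $H_1(S)=0$, the Mayer–Vietoris sequence shows that

$$U_j=U\cap W_j=\{z\in U:\operatorname{dist}(z,K)<1/j\}$$

is connected. Choose a finite broken geodesic in $U_j$, with short edges, which passes within $1/j$ of every point of $K$ and ends in $U_{j+1}$, where the next piece begins. Concatenate these pieces.

Since $d\ge4$, we can perturb the vertices one after another so that any four of them are linearly independent. We do this so slightly that the $j$th piece stays in $U_j$ and passes within $2/j$ of every point of $K$. Two edges now meet only if they are consecutive, and then only at their common vertex. Each compact subset of $U$ meets finitely many edges. The corners can therefore be rounded in small disjoint neighborhoods, which gives the required curve. $\square$

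In the next two theorems, $x_0$, $c$, $L$ and $\{r_n\}$ are fixed. The operators, the inertial parameters and $x_1$ may vary.

**Theorem 4.3.** *Assume (R), and let $K\subset H=\mathbb R^d$ have more than one point. The following are equivalent.*

(a) *$K$ is the cluster set of a bounded orbit of the IHP Algorithm.*

(b) *$d\ge3$, $K$ is connected, and $K$ is the boundary of a connected open subset of a sphere centered at $x_0$.*

*The implication (b)$\Rightarrow$(a) holds without (R), and with $A=N_D$ for a compact convex set $D$, $B=C=0$ and $\alpha_n=0$.*

**Proof.** (b)$\Rightarrow$(a). By scaling, we may assume that the sphere has radius one. Apply Lemmas 4.2 and 4.1. Since $\rho_n\to1$ and $t_{n+1}-t_n\to0$, the orbit and the curve have the same cluster set.

(a)$\Rightarrow$(b). Let $S$ be the sphere of radius $\rho=\lim_n\|x_n\|$ about $0$. By Lemmas 2.3 and 3.3, $K$ is a compact connected subset of $S\cap\Omega$. In particular $d\ge2$. The orbit is not eventually constant, so $\|x_n\|<\rho$ for all $n$ by Lemma 3.2(i).

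We have $x_{n+1}\ne x_n$ exactly when $x_n\notin C_n$. Let $n_1<n_2<\cdots$ be the indices at which this happens, and put $O_j=H\setminus C_{n_j}$. This open half-space contains $x_{n_j}$ and is disjoint from $K$.

The point $x_{n_{j+1}}=x_{n_j+1}$ lies on the boundary of $O_j$. Otherwise it would be a local, hence global, minimizer of the norm on $Q_{n_j}$, and would equal $x_{n_j}$. It also lies in $O_{j+1}$. Thus $O_j\cap O_{j+1}$ contains a point of norm less than $\rho$. Because $d\ge2$, an intersection of two open half-spaces contains a ray from each of its points. Therefore $O_j\cap O_{j+1}$ meets $S$.

The spherical caps $O_j\cap S$ are connected, and consecutive caps overlap. Hence they all lie in one component $U$ of $S\setminus K$, and $\partial U\subset K$.

For the reverse inclusion, take a line through $x_{n_j}$ orthogonal to $x_{n_j}$. One of its two rays from $x_{n_j}$ stays in $O_j$, and this ray meets $S$ at distance $(\rho^2-\|x_{n_j}\|^2)^{1/2}$ from $x_{n_j}$. So the distance from $x_{n_j}$ to $U$ tends to zero. The sequence $\{x_{n_j}\}$ has cluster set $K$, and consequently $K\subset\overline U\setminus U=\partial U$.

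Finally, a connected open subset of a circle has at most two boundary points. Since $K$ is connected and has more than one point, $d\ge3$. $\square$

Thus, under (R), every bounded orbit in the plane converges. In $\mathbb R^3$, every arc and every Jordan curve on a sphere about $x_0$ is a cluster set. A closed spherical cap is not, and neither is a curve shaped like the letter $\theta$. In infinite dimensions only the restrictions of Lemma 2.3 remain.

**Theorem 4.4.** *Let $H$ be separable and infinite-dimensional. A set $K\subset H$ equals $\omega_w(x_n)$ for some bounded orbit of the IHP Algorithm if and only if it is nonempty, weakly compact and weakly connected. One can always take $A=N_D$ for a bounded closed convex set $D$, $B=C=0$ and $\alpha_n=0$.*

**Proof.** Let $\{\mathbf e_i\}$ be an orthonormal basis. The norm $\|z\|_*=\sum_{i\ge1}2^{-i}|\langle z,\mathbf e_i\rangle|\le\|z\|$ induces the weak topology on bounded sets. Necessity therefore follows from Lemma 2.3 and $s_n\to0$.

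For sufficiency, let $\varepsilon>0$ be a small absolute constant. By scaling, we may assume that $K$ lies in the ball of radius $\varepsilon$ about $0$. Since $(K,\|\cdot\|_*)$ is compact and connected, we can concatenate finer and finer chains through finite nets of $K$. This gives points $k_j\in K$ such that $\|k_{j+1}-k_j\|_*\to0$ and $\omega_w(k_j)=K$. Traverse the segments $[k_j,k_{j+1}]$ slowly, with zero velocity at their endpoints. We obtain a $C^1$ curve $k$ with $\|k\|\le\varepsilon$, $\|k'\|\le\varepsilon$ and weak cluster set $K$.

Identify $H$ with $L^2(\mathbb R)$, and put

$$\gamma=k+\lambda G,\qquad\lambda=-\langle k,G\rangle+\sqrt{1-\|k\|^2+\langle k,G\rangle^2}.$$

Then $\|\gamma\|=1$. The function $\gamma-G$ and its derivative are $O(\varepsilon)$, uniformly in $t$. For small $\varepsilon$, Lemma 2.4 therefore gives

$$\|\gamma(t)-\gamma(t')\|\ge\tfrac14\min\{|t-t'|,1\}.$$

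In particular $\|\gamma'\|\ge\frac14$, and after reparametrization by arc length, $\gamma$ satisfies the hypotheses of Lemma 4.1. Since $\lambda(t)G(t)\rightharpoonup0$, its weak cluster set is $K$. The orbit given by Lemma 4.1 has the same weak cluster set. $\square$

**Remark 4.5.** (i) The number $\eta$ in Lemma 4.1 is arbitrarily small. Hence, for any fixed $\eta>0$, Theorem 3.5 becomes false in $\mathbb R^3$ if the inequality in (S) is relaxed to $\langle x_1-\hat u,x_1-x_0\rangle<\eta\|x_1-x_0\|^2$.

(ii) The constructions in Theorem 3.8 and Lemma 4.1 use only (3.4) with $\frac12\le\theta_n\le1$. When $x_1$ is free, they therefore also apply to the exact proximal forms of the methods in [2, 19], where $\theta_n=1$, and to the method of [16] with an unrelaxed resolvent step, where $\theta_n=\frac12$.

## 5 An Example and an Application

We first show that the second alternative in Theorem 3.6 occurs in a very simple problem.

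**Example 5.1.** Let $H=\mathbb R^2$, $\Omega=\mathbb R\times\{0\}$, $A=N_\Omega$, $B=C=0$ and $\alpha_n=0$. Take $x_0=(0,0)$ and $x_1=(1,1)$. Then (S) and (E) hold. Writing $x_n=(a_n,b_n)$, we obtain from (3.3) and (3.4)

$$b_{n+1}=(1-\theta_n)b_n,\qquad a_{n+1}=a_n+\frac{\theta_nb_n^2}{a_n}.$$

Since $\sum_n\theta_nb_n=1$, and $b_n/a_n<1$ for $n\ge2$, the orbit converges linearly to a point $(a,0)$ with $1<a<2$. This point differs from each of

$$P_\Omega(x_0)=(0,0),\qquad P_\Omega(x_1)=(1,0),\qquad P_{\Omega\cap Q_1}(x_0)=(2,0),$$

and it does not even belong to $Q_1$.

Next we show that the nonconvergent orbits of Theorem 4.3 require a nonpolyhedral solution set.

**Corollary 5.2.** *Assume (R). If $H=\mathbb R^d$ and $\Omega$ is a polyhedron, then every bounded orbit converges to a solution, whatever the starting points are.*

**Proof.** If $\delta_m(\hat u)<0$ for some $m$ and some $\hat u\in\Omega$, apply Remark 3.7. Otherwise $\delta_n\ge0$ on $\Omega$ for every $n$. Each cluster point $a\in\Omega$ then satisfies $\langle a,u-a\rangle\le0$ for all $u\in\Omega$. Let $F$ be the face of $\Omega$ containing $a$ in its relative interior. Then $a\perp F-a$, so $a$ is the projection of $0$ onto the affine hull of $F$. There are finitely many faces, so the cluster set is finite. By Lemma 2.3 it is a single point. $\square$

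The image restoration model considered in [21] has the form

$$\min_{x\in\mathbb R^d}\ \tfrac12\|\Phi x-f\|_2^2+\mu\|x\|_1,\qquad\mu>0, \tag{5.1}$$

which corresponds to $A=\mu\,\partial\|\cdot\|_1$, $B=0$ and $Cx=\Phi^{\mathsf T}(\Phi x-f)$. The graph of $A+C$ is a finite union of polyhedra. Hence the convex set $\Omega$ is a polyhedron. Condition (E) holds by Robinson's theorem [18], which says that a multifunction with such a graph, here $(A+C)^{-1}$, is locally upper Lipschitz at every point.

Consequently, under (R), every bounded orbit for (5.1) converges to a minimizer. If $Q_1$ contains at least one minimizer, then the orbit exists and is bounded. In that case, by Theorem 3.6 and Remark 3.7, its limit is the minimizer nearest to $x_0$ or the convergence is linear.
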